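\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}

\title{Maximin Share Allocations with Coarse Values or Few Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximin share (MMS) allocations need not exist for $n\ge3$ additive agents. Recent counterexamples use very small integer values or very few items. We prove matching or nearly matching positive results in both regimes.

Suppose that each agent rates the items using at most $d$ distinct integers of her own choice from $[-V,V]$. We show that an \emph{exact} MMS allocation exists whenever $n\ge(2V)^{Cd}$, for an absolute constant $C$. The number of items is unrestricted, and they may be goods, chores, or a mixture. Conversely, for all $d\ge30$ and $n\ge14$ there are counterexamples with $V=O(d\,n^{35/d})$. Thus, for $30\le d\le\log n/\log\log n$, the smallest range that permits a counterexample is $V=n^{\Theta(1/d)}$. When $d$ is unrestricted, it is $(\log n)^{1-o(1)}$.

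For arbitrary additive goods, and for arbitrary additive chores, we show that with at most $n+t$ items the relative MMS loss is $O(\log^5(2+t/\log n)/\log^2n)$. Hence the loss of $\Omega(1/\log^2n)$ that Ezra and Garbuz (2026) obtained with $n+O(\log n)$ items is optimal for that number of items.
\end{abstract}

\section{Introduction}

When indivisible items are divided among $n$ agents with equal claims, it is impossible to promise everyone a $1/n$ fraction of her total value. The \emph{maximin share} (MMS) of Budish~\cite{Bud11} asks for less. An agent should be as well off as if she had divided the items into $n$ bundles herself and kept the worst one. Even this promise can fail under additive preferences, both for goods~\cite{KPW18} and for chores~\cite{ARSW17}.

The size of this failure in large populations has recently become much clearer. Feige, Sapir, and Tauber~\cite{FST21} exhibited a relative loss of $1/n^4$ for goods, and asked whether the worst-case loss vanishes as $n$ grows. Ezra and Garbuz~\cite{EG26a} raised the lower bound to $\Omega(1/\log^2n)$, and Feige and Grinberg~\cite{FG26c} raised it to $\Omega(1/\log n)$. Feige and Grinberg~\cite{FG26b} and Lin, Liu, Tao, Wu, and Zhang~\cite{LLT26} proved that the loss does vanish. For goods, the bound of~\cite{FG26b} is $O(\log\log n/\sqrt{\log n})$.

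The new counterexamples are economical. The instances of Ezra and Garbuz have integer values of size $O(\log^3n)$, and only $O(\log n)$ more items than agents. Those of Feige and Grinberg have $4n$ items and values of size $O(\log n)$. In both, the values grow with the population. This matters because preferences are usually reported on a short integer scale. If the growth is necessary, then a large population using such a scale can always be treated with exact fairness. The approximation theorems do not settle this point, since with many items a vanishing fraction of the MMS can exceed the value of any single item. We therefore ask:
\begin{quote}
\emph{How coarse can the values in a counterexample be, and how large can the loss be when there are few items?}
\end{quote}
We answer the first question by locating the numerical precision at which exact MMS allocations cease to be guaranteed. For the second, we show that the bound of Ezra and Garbuz is tight for the number of items that they use.

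\subsection{Model}

There are $n\ge2$ agents and a set $M$ of $m$ items. Agent $i$ has an additive valuation $v_i$. In a \emph{goods} instance all item values are nonnegative. In a \emph{chores} instance they are nonpositive, and $-v_i$ is called the cost. Unless we say otherwise, values may have either sign. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of all the items into possibly empty bundles.

\paragraph{Maximin share.}
The maximin share of agent $i$ is
\[
\MMS_i=\max_{(B_1,\dots,B_n)}\ \min_{j}\ v_i(B_j),
\]
where the maximum ranges over partitions of $M$. A maximizer is an \emph{MMS partition} of $i$. An allocation has \emph{loss} at most $\varepsilon$ if $v_i(A_i)\ge\MMS_i-\varepsilon|\MMS_i|$ for all $i$. An allocation of loss $0$ is an \emph{MMS allocation}.

\paragraph{Coarse values.}
For positive integers $d$ and $V$, a \emph{$(d,V)$-instance} is one in which all item values are integers in $[-V,V]$, and each agent uses at most $d$ distinct item values. Different agents may use different values, and may rank the items differently. Let $V^*(n,d)$ be the least $V$ for which some $(d,V)$-instance with $n$ agents has no MMS allocation.

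Logarithms are to base $2$. For integers $x\le y$ we write $[y]=\{1,\dots,y\}$ and $(x,y]=[y]\setminus[x]$.

\subsection{Our Contribution}

\paragraph{Exact MMS allocations for coarse values.}
Our main result imposes no condition on the number of items or on the sizes of the bundles.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every $(d,V)$-instance with $n\ge(2V)^{Cd}$ agents has an MMS allocation.
\end{theorem}

Writing down one agent's scale takes $O(d\log 2V)$ bits. The theorem says that exact fairness is possible whenever this quantity is a small multiple of $\log n$. For example, a constant number of values per agent may be chosen from a range that is polynomial in $n$. Also, since one can always take $d=2V+1$, all instances with integer values of absolute value at most $c\log n/\log\log n$ have MMS allocations, for some $c>0$ and all large $n$.

\paragraph{A matching impossibility result.}
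The dependence on $d$ and $V$ is essentially optimal.

\begin{theorem}\label{thm:lower}
For all $d\ge30$ and $n\ge14$, there is a $(d,V)$-instance with $n$ agents, $V=O(d\,n^{35/d})$, and no MMS allocation. It can be chosen to be a goods instance or a chores instance.
\end{theorem}

If $d\le\log n/\log\log n$, then $d\le n^{1/d}$. The two theorems therefore give, for large $n$,
\[
V^*(n,d)=n^{\Theta(1/d)}\qquad\text{whenever }30\le d\le\frac{\log n}{\log\log n}.
\]
In this range, counterexamples first appear when a scale takes $\Theta(\log n)$ bits. When $d$ is unrestricted, Theorem~\ref{thm:main} and the instances of~\cite{FG26c} place the least possible $V$ between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We do not close this last factor of $\log\log n$, and we make no attempt to optimize $C$.

\paragraph{The loss with few items.}
Our last result allows arbitrary real values of one sign.

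\begin{theorem}\label{thm:few}
Every goods instance and every chores instance with $n$ agents and at most $n+t$ items, where $t\ge0$, has an allocation of loss
\[
O\!\left(\frac{\log^5(2+t/\log n)}{\log^2n}\right).
\]
\end{theorem}

The construction of~\cite{EG26a} uses $t=40\lceil\log n\rceil$. Hence the worst-case loss is $\Theta(1/\log^2n)$ for $40\lceil\log n\rceil\le t=O(\log n)$, and it remains $(\log n)^{-2+o(1)}$ for larger $t$ up to $2^{(\log n)^{o(1)}}$. Moreover, a loss of $\Omega(1/\log n)$, as in~\cite{FG26c}, requires $t\ge2^{\Omega(\log^{1/5}n)}$. We do not claim that the power $5$ is optimal.

\subsection{Further Related Work}

\paragraph{Restricted values.}
MMS allocations exist for every $n$ when goods have values in $\{0,1,2\}$~\cite{AMNS17}, and for bivalued instances~\cite{Fei22}, even if each agent has her own two values~\cite{Zha26}. See~\cite{Teh26} for a further class. The survey~\cite[Open Problem~6]{AAB23} asks about existence when there are a few possible values, but more than two.

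The closest result to Theorem~\ref{thm:main} is a step in~\cite{FG26b}. It gives exact MMS allocations of goods for large $n$ when the values are bounded integers \emph{and} every agent has an MMS partition into bundles of bounded size. We remove the second assumption, allow both signs, and obtain the dependence on $d$ and $V$ that Theorem~\ref{thm:lower} matches.

\paragraph{Origins of the techniques.}
We follow the plan of~\cite{FG26b,LLT26}. A reference agent supplies a partition, most of its bundles are exchanged for bundles of other agents, and a group of similar agents takes the rest. The counting argument for acceptable bundles is from~\cite{FG26b}, and the use of requests is from~\cite{EG26b,FG26a}. The main new steps are the selection of the group (Lemma~\ref{lem:group}), which adapts the sunflower argument of Erd\H{o}s and Rado~\cite{ER60} to intervals of different lengths, and the induction on the number of items. The construction for Theorem~\ref{thm:lower} is that of~\cite{FG26c}, with branching factor $r$ in place of $2$.

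\paragraph{Few items.}
Hummel~\cite{Hum23} and Feige~\cite{Fei26} proved exact existence with few items by exploiting bundles that many agents have in common. With~\cite{EG26a}, the latter work gives the threshold $n+\Theta(\log n)$, whose leading constant is determined in~\cite{EGMMS}. Theorem~\ref{thm:few} also uses common bundles. Its new ingredient is that a nearly optimal partition can be built from few intervals (Lemma~\ref{lem:intervals}).

\subsection{Preliminaries}

Let $v_i(x)$ denote the $x$-th largest item value of agent $i$. We call $x\in[m]$ a \emph{position}, and regard her MMS partitions as partitions of $[m]$. A \emph{request} is a multiset $R$ of positions. Let $F_R(x)$ be the number of its elements that are at most $x$, and let $v_i(R)$ be the sum of their values. Agent $i$ \emph{accepts} $R$ if $v_i(R)\ge\MMS_i$. Requests $R_1,\dots,R_n$ are \emph{feasible} if
\[
\sum_iF_{R_i}(x)\le x\quad\text{for all }x\in[m],\qquad\text{with equality at }x=m.
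\]
The first lemma is a form of the reduction to ordered instances~\cite{BL16}.

\begin{lemma}\label{lem:request}
If $R_1,\dots,R_n$ are feasible, then some allocation has $v_i(A_i)\ge v_i(R_i)$ for all $i$.
\end{lemma}

The second is a standard use of the Steinitz lemma, as in~\cite{EW20}.

\begin{lemma}\label{lem:cancel}
Let $k,E$ be positive integers. Consider a finite family of vectors in $\mathbb Z^r$, each of $\ell_\infty$-norm at most $k$, whose sum has $\ell_\infty$-norm at most $E$. One can delete at most $E(2rk+1)^r$ of them so that the others sum to zero.
\end{lemma}

The third is a familiar rounding argument, in the spirit of~\cite{BF81}.

\begin{lemma}\label{lem:flow}
Suppose that each edge $e$ of a loopless directed multigraph has numbers $\alpha_e\le0\le\beta_e$ with $\beta_e-\alpha_e\le\eta$. There are flows $f_e\in\{\alpha_e,\beta_e\}$ such that the net inflow of every vertex lies in $[-\eta,\eta]$.
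\end{lemma}

All three are proved in the appendix. We also use the Chernoff and Hoeffding bounds, including the Chernoff bound for sampling without replacement.

\section{Exact MMS Allocations for Coarse Values}

We may assume that $d\le2V+1$. Set
\[
K=10V^3,\quad S=2K+2,\quad P=2d\bigl(S+d(2K+1)\bigr),\quad k=P+K,\quad L=kV\lceil\log n\rceil.
\]
Write $\log n=d\omega$, so that $\omega\ge C\log(2V)$. Since $L\le(2V)^{O(1)}\omega$, we have $d\log L\le(O(1/C)+(\log\omega)/\omega)\log n$. By taking $C$ large, we may thus assume that $\log n$ exceeds any given constant, and that every quantity of the form $L^{O(d)}$ below is at most $n^{0.01}$. In particular, $L\ge100k\ge100d$ and $L\ge2kV+1$.

\paragraph{Intuition of the proof.}
We divide the positions into $O(d)$ intervals, called zones. Each zone looks uniform to most agents, and nearly uniform to every member of a large group $G$. Every agent outside $G$ draws a random bundle from her own MMS partition. After a few draws are discarded, the others use exactly as many positions in each zone as some of the bundles of a reference agent $o\in G$. The remaining bundles of $o$ go to the agents whose draws were discarded and to $G$. Collisions inside a zone can be resolved because enough agents do not care which of its positions they receive. This handles $m<Pn$, and larger $m$ follows by induction.

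\subsection{Balanced MMS Partitions}

Call a bundle $B\subseteq[m]$ \emph{balanced} if $|F_B(x)-x/n|\le K$ for all $x$.

\begin{lemma}\label{lem:balanced}
Every agent has an MMS partition into balanced bundles.
\end{lemma}

\begin{proof}
Let $v$ be her valuation, and let $c_a(B)$ count the items of value $a$ in $B$. Choose an MMS partition minimizing $\sum_B\sum_ac_a(B)^2$. Take two of its bundles $B,B'$ with $\Delta=v(B)-v(B')\ge0$.

For each $a$ with $c_a(B)\ne c_a(B')$, list $|c_a(B)-c_a(B')|-1$ \emph{moves}. Each takes one item of value $a$ from the bundle that has more of them to the other bundle. The \emph{transfer} of a move is the resulting change in $v(B')$. The transfers sum to a number within $dV$ of $\Delta$. Any nonempty set of moves lowers the sum of squares. If its total transfer lies in $[0,\Delta]$, it also leaves an MMS partition. So no nonempty set of moves has total transfer in $[0,\Delta]$.

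In particular, no transfer is zero. There cannot be both $V^2$ positive and $V^2$ negative transfers. Otherwise some $a>0$ and some $-b<0$ would each occur $V$ times, and $b$ copies of $a$ would cancel $a$ copies of $-b$. If there are fewer than $V^2$ positive transfers, then there are at most $V^3+dV$ negative ones, because the total is at least $-dV$. Otherwise there are fewer than $V^2$ negative transfers. In this case each positive transfer exceeds $\Delta$, so $\Delta<V$, and there are at most $V^3+dV+V$ positive ones. Using $d\le3V$, both cases give
\[
\sum_a|c_a(B)-c_a(B')|\le9V^3.
\]

Finally, deal the positions of each value $a$ to the bundles in round-robin order, skipping a bundle $B$ once it has $c_a(B)$ of them. Then $|F_B(x)-F_{B'}(x)|\le9V^3+1\le K$ for all $B,B'$ and $x$. The average of $F_B(x)$ over the bundles is $x/n$.
\end{proof}

Fix such a partition $\cP_i$ for every agent $i$. If $m<Pn$, then its bundles have at most $k$ items, and $\MMS_i$ is an integer in $[-kV,kV]$.

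\subsection{A Group of Nearly Identical Agents}

\begin{lemma}\label{lem:group}
Suppose that $1\le m<Pn$. There are a set $G$ of at least $n^{0.99}$ agents with the same MMS, an agent $o\in G$, and a partition of $[m]$ into at most $9d$ intervals, called zones, with the following properties. For a zone $Z$, let $u_Z$ be the maximum of $v_o$ on $Z$, let $e_Z$ be the last position of $Z$, and let $e'_Z=e_Z-\lfloor|Z|/L^3\rfloor$. Then:
\begin{enumerate}
\item[(a)] at most $n/8$ of the $n$ valuations are nonconstant on $Z$;
\item[(b)] every $j\in G$ has $v_j(e'_Z)\ge u_Z$;
\item[(c)] at least $|G|/L$ agents $j\in G$ have $v_j(e_Z)\ge u_Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{drop} of agent $i$ is a position $x<m$ with $v_i(x)>v_i(x+1)$. List the drops of all agents in increasing order, with multiplicity, and declare every $\lceil n/8\rceil$-th entry a \emph{cut}. There are at most $8d$ cuts. If an interval contains no cut, except possibly its last position, then at most $n/8$ valuations are nonconstant on it.

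Splitting $[m]$ after the cuts and after the drops of agent $j$ gives at most $9d$ \emph{pieces}, which we write as $(\tau^j_{h-1},\tau^j_h]$, with $\tau^j_0=0$. Her \emph{signature} records her MMS and her number of pieces. For each piece, it also records her value for its items, whether it ends at a cut, and its length rounded down to a power of two. There are $L^{O(d)}$ signatures. Start with the largest set $G$ of agents that share one. Their $h$-th pieces have lengths in $[w_h,2w_h)$ for a common $w_h$. If these pieces end at a cut, then they all end at the same cut.

\paragraph{Fixing endpoints.}
Put $\zeta=1/(2L^3)$. Initially all indices $h\ge1$ are \emph{free}. Suppose that, for some free $h$, a closed real interval of length $\zeta w_h$ contains $\tau_h^j$ for at least an $L^{-5}$ fraction of the agents $j\in G$. Then restrict $G$ to these agents and declare $h$ \emph{fixed}. Repeat as long as possible. There are at most $9d$ steps, so in the end $|G|\ge n/L^{O(d)}\ge n^{0.99}$.

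For a fixed $h$, the endpoint $\tau_h^j$ varies by at most $\zeta w_h$ over $G$. For a free $h$, any interval of length $36dw_h$ contains $\tau^j_h$ for at most a fraction $36d/(\zeta L^5)\le1/L$ of $G$. In particular, a free piece does not end at a cut.

\paragraph{Runs of free pieces are short.}
Let $g+1,\dots,g'$ be a maximal nonempty run of free indices. Let $w=w_h$ be the largest of $w_{g+1},\dots,w_{g'}$. Every $j\in G$ satisfies
\[
0\le\tau_h^j-\tau_g^j\le\tau_{g'}^j-\tau_g^j\le18dw.
\]
Since $h$ is free, it follows that
\begin{equation}\label{eq:spread}
\text{any interval of length $18dw$ contains $\tau_g^j$ for at most $|G|/L$ agents $j\in G$.}
\end{equation}
So $\tau_g^j$ is not the same for all $j\in G$. Hence $g\ge1$, and piece $g$ does not end at a cut. As $g$ is fixed, \eqref{eq:spread} also gives $18dw<\zeta w_g$. Therefore
\begin{equation}\label{eq:short}
\tau_{g'}^j-\tau_g^j\le\zeta w_g\qquad\text{for all }j\in G.
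\end{equation}

\paragraph{The reference agent and the zones.}
Choose $o\in G$ so that, for every index $g$, at least $2|G|/L$ agents $j\in G$ have $\tau_g^j\ge\tau_g^o$. Each index excludes fewer than $2|G|/L$ candidates, so such an agent exists.

For each fixed $g$, form a zone $Z=(\tau^o_{g-1},\tau^o_{g'}]$ from piece $g$ of $o$ and the run of free pieces following it. If there is no such run, take $g'=g$. The first piece is fixed, so the zones partition $[m]$. Only the last position of a zone can be a cut, which gives (a).

The shared signature gives $v_j(\tau_g^j)=u_Z$ for all $j\in G$. By~\eqref{eq:short},
\[
e_Z-\tau_g^j=(\tau_{g'}^o-\tau_g^o)+(\tau_g^o-\tau_g^j)\le2\zeta w_g\le|Z|/L^3.
\]
Thus $e'_Z\le\tau_g^j$, which gives (b). Among the agents with $\tau_g^j\ge\tau_g^o$, at most $|G|/L$ have $\tau_g^j<e_Z$, by~\eqref{eq:spread} if $g'>g$, and trivially if $g'=g$. This gives (c).
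\end{proof}

\subsection{Constructing the Requests}

Call a request $R$ \emph{modest} if $F_R(x)\le x/n+K+1$ for all $0\le x\le m$. The induction will need this extra property.

\begin{proposition}\label{prop:base}
If $m<Pn$, there are feasible modest requests $R_1,\dots,R_n$ such that each agent accepts her request.
\end{proposition}

\begin{proof}
The case $m=0$ is trivial, so apply Lemma~\ref{lem:group}. Let $N=[n]\setminus G$. The \emph{profile} $\chi(B)$ of a bundle is the vector consisting of a $1$, followed by the numbers $|B\cap Z|$ for all zones $Z$.

Call a bundle \emph{clear} if it avoids the first $n^{0.8}$ positions of every zone. We first count the clear bundles of $\cP_o$ that an arbitrary agent $i$ accepts. The average value for $i$ of the bundles of $\cP_o$ is at least $\MMS_i$. A bundle that she rejects is worth at most $\MMS_i-1$, and every bundle is worth at most $\MMS_i+2kV$. Hence she accepts at least $n/(2kV+1)\ge n/L$ of them. At most $9dn^{0.8}$ are not clear, so she accepts at least $n/(2L)$ clear ones.

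\paragraph{Random draws.}
Independently, each $i\in N$ draws a uniformly random bundle $B_i\in\cP_i$, and each bundle of $\cP_o$ is \emph{reserved} with probability $|G|/n$. Let $\cX$ consist of the unreserved bundles. We claim that the following events hold simultaneously with positive probability.
\begin{enumerate}
\item[(i)] The vector $\sum_{i\in N}\chi(B_i)-\sum_{X\in\cX}\chi(X)$ has $\ell_\infty$-norm at most $n^{0.52}$.
\item[(ii)] At most $n^{0.1}$ of the bundles $B_i$ meet the first $L^2$ positions of some zone.
\item[(iii)] For every zone $Z$ and every $y$ with $L^2<y\le|Z|$, the agents of $N$ whose valuations are nonconstant on $Z$ draw at most $y/4$ of its first $y$ positions, counted with multiplicity.
\item[(iv)] Every agent accepts at least $n^{0.9}$ clear reserved bundles.
\end{enumerate}
Each coordinate in (i) has mean zero, and is a sum of at most $2n$ independent terms with range at most $k\le n^{0.01}$. So Hoeffding's bound applies. The count in (ii) has mean at most $9dL^2$, and Markov's inequality applies. By (a), each count in (iii) has mean at most $y/8$. Its independent summands lie in $[0,k]$, so it exceeds $y/4$ with probability at most $e^{-y/(24k)}\le n^{-3}$. There are at most $m\le n^2$ such counts. Finally, each count in (iv) is binomial with mean at least $|G|/(2L)\ge n^{0.97}$. A union bound proves the claim. Fix such an outcome.

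\paragraph{Exact cancellation.}
Discard the draws counted in (ii). Apply Lemma~\ref{lem:cancel} to the remaining vectors $\chi(B_i)$, together with the vectors $-\chi(X)$ for $X\in\cX$. Their sum has norm at most $n^{0.53}$, and their dimension is at most $9d+1$. We obtain $N'\subseteq N$ and $\cX'\subseteq\cX$ with
\begin{equation}\label{eq:cancel}
\sum_{i\in N'}\chi(B_i)=\sum_{X\in\cX'}\chi(X),
\qquad
|N\setminus N'|\le n^{0.1}+n^{0.53}L^{O(d)}\le n^{0.6}.
\end{equation}
In particular, $|N'|=|\cX'|$.

Each $i\in N'$ holds her bundle $B_i$. By (iv), the agents of $N\setminus N'$ can hold distinct clear reserved bundles that they accept. Exactly $|G|$ bundles of $\cP_o\setminus\cX'$ are left. Assign them to $G$ by a uniformly random bijection. By~\eqref{eq:cancel}, the $n$ held bundles contain exactly $|Z|$ positions of each zone $Z$, counted with multiplicity.

\paragraph{From bundles to requests.}
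Each agent forms her request from her bundle, treating its positions in a zone $Z$ as follows.
\begin{itemize}
\item An agent of $N'$ moves them to $e_Z$ if her valuation is constant on $Z$, and keeps them otherwise.
\item An agent of $N\setminus N'$ keeps them.
\item An agent $j\in G$ moves them to $e_Z$ if $v_j(e_Z)\ge u_Z$, and to $e'_Z$ otherwise.
\end{itemize}
Agents of $N$ lose no value. If $j\in G$ holds $X\in\cP_o$, then by (b) her request is worth at least
\[
\sum_Zu_Z|X\cap Z|\ge v_o(X)\ge\MMS_o=\MMS_j.
\]
So everyone accepts her request. All held bundles are balanced, and no position decreases by more than $m/L^3\le n$. Hence the requests are modest.

\paragraph{Feasibility.}
No position leaves its zone. It therefore suffices to show, for each zone $Z$ and each $y<|Z|$, that at most $y$ requested positions lie among the first $y$ positions of $Z$.

For every $y\le|Z|$, at most $y/2$ \emph{kept} positions lie there. Indeed, the agents of $N'$ contribute none if $y\le L^2$, and at most $y/4$ otherwise, by (iii). The agents of $N\setminus N'$ contribute none if $y\le n^{0.8}$, and at most $kn^{0.6}\le y/4$ otherwise. This settles all prefixes of $Z$ that end before $e'_Z$.

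If $|Z|<L^3$, then $e'_Z=e_Z$ and we are done. Otherwise, the remaining prefixes have length at least $|Z|-|Z|/L^3$. So it is enough that at least $|Z|/L^3$ positions are moved to $e_Z$.

At most $|Z|/2$ positions of $Z$ are kept. Thus either the agents of $N'$ move at least $|Z|/4$ positions to $e_Z$, which suffices, or the bundles left for $G$ contain at least $|Z|/4$ positions of $Z$. In the latter case at least $|Z|/(4k)\ge|Z|/L$ of these bundles meet $Z$. Consider how many of them are assigned to agents with $v_j(e_Z)\ge u_Z$. This number is hypergeometric, and by (c) its mean is at least $|Z|/L^2\ge L$. It falls below $|Z|/L^3$ with probability at most $e^{-L/8}$. Since $9de^{-L/8}<1$, some bijection works for all zones.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n$, $d$ and $V$. We show by induction on $m$ that the conclusion of Proposition~\ref{prop:base} holds for every $(d,V)$-instance with $n$ agents. Lemma~\ref{lem:request} then proves the theorem.

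Let $m\ge Pn$. Then $[m]$ contains $2d$ disjoint intervals of length $(S+d(2K+1))n$. Each valuation is nonconstant on fewer than $d$ of them. Hence at least $n/2$ valuations are constant on one of them. Write this interval as $(y-Sn,y']$, where $y'-y=d(2K+1)n$.

Every agent $i$ has $(2K+1)n$ consecutive positions in $(y,y']$ with a common value $a_i$. Each bundle of $\cP_i$ contains at least one of them, since it is balanced. Let $(z_i,z_i+n]$ be the first $n$ of these positions, and delete them from her list of values. The shortened lists form a $(d,V)$-instance with $m-n$ items. Removing an item of value $a_i$ from each bundle of $\cP_i$ shows that her new MMS is at least $\MMS_i-a_i$.

Take requests $R'_i$ for the smaller instance. Obtain $R_i$ from $R'_i$ by adding $n$ to every position greater than $z_i$, and inserting one copy of $z_i+n$. Agent $i$ accepts $R_i$, and
\[
F_{R_i}(x)=
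\begin{cases}
F_{R'_i}(\min\{x,z_i\})&\text{if }x<z_i+n,\\
F_{R'_i}(x-n)+1&\text{if }x\ge z_i+n.
\end{cases}
\]
So the new requests are modest, have total size $m$, and satisfy the feasibility inequality for $x\le y$ and for $x\ge y'$.

Now move every position in $R_i$ to the last position that has the same value for $i$. This preserves all the properties just listed. Let $y<x<y'$. If $v_i$ is constant on $(y-Sn,y']$, then $R_i$ has no position in $(y-Sn,x]$, and so
\[
F_{R_i}(x)=F_{R_i}(y-Sn)\le x/n-S+K+1.
\]
This applies to at least $n/2$ agents. Using modesty for the others gives
\[
\sum_iF_{R_i}(x)\le x+n(K+1)-nS/2=x.
\]
The requests are therefore feasible.
\end{proof}

\section{Hardness for Coarse Values}

\subsection{Description of the Instance}

Let $\ell=\lfloor d/6\rfloor$, so that $\ell\ge5$ and $\ell\ge d/7$. Put $r=\lceil n^{1/\ell}\rceil\ge2$ and $I=\lfloor(n-2)/(2r)\rfloor$. We have $n\ge2r(r+1)+2$. For $r=2$ this is the assumption $n\ge14$, and for $r\ge3$ it follows from $n>(r-1)^5$. Hence $I\ge r+1$, and
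\begin{equation}\label{eq:range}
2rI+2\le n\le2(r+1)I.
\end{equation}
Since $I\le r^{\ell-1}$, there is a rooted tree of depth at most $\ell$ with $I$ internal nodes, each having $r$ children. It has $(r-1)I+1$ leaves.

\paragraph{Items.}
Each node at depth $j$ contributes two teams of $r+1$ \emph{main items} of \emph{level} $j$. In the team of \emph{kind} $0$, all items have \emph{offset} $0$. In the team of kind $1$, one item has offset $r$ and the others have offset $-1$.

There are also \emph{anchors}, each with a \emph{pattern} of $r+1$ levels:
\begin{itemize}
\item one top anchor, with pattern $(0,\dots,0)$;
\item $r+1$ anchors for each internal node at depth $j$, with pattern $(j,j+1,\dots,j+1)$;
\item one anchor for each leaf at depth $j$, with pattern $(j,\dots,j)$.
\end{itemize}
This makes $2rI+2$ anchors. Add \emph{dummy} anchors to bring their number to $n$.

\paragraph{Weights.}
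Set $H=(r+1)^2$, $A=2r\ell H$, and $T=4(r+1)A$. A main item of level $j$ and offset $\xi$ has weight $w=A+jH+\xi$. An anchor whose pattern has sum $s$ has weight $T-(r+1)A-sH$. A dummy anchor has weight $T$. All weights are positive, and every anchor weighs more than $T/2$.

A bundle has \emph{kind} $\sigma$ if all its main items do. Kinds are added modulo $2$. Call a partition \emph{$\sigma$-alternating} if the dummy anchors are singletons, every other bundle consists of an anchor and main items with the levels of its pattern, and the following hold: the top bundle has kind $\sigma$, and the bundles of each node at depth $j$ have kind $\sigma+j+1$.

\begin{lemma}\label{lem:rigid}
For each $\sigma\in\{0,1\}$ there is a $\sigma$-alternating partition into $n$ bundles of weight $T$. Every partition into $n$ bundles of weight $T$ is $0$-alternating or $1$-alternating.
\end{lemma}

\begin{proof}
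Give the top anchor the root's team of kind $\sigma$. Each node at depth $j$ now uses its own team of kind $\sigma+j+1$. A leaf gives this team to its anchor. An internal node gives one item of the team to each of its anchors, and completes these bundles with its children's teams of the same kind. For kind $1$, the item of offset $r$ is joined by $r$ items of offset $-1$. Each other item is joined by one item of offset $r$ and $r-1$ items of offset $-1$. This uses exactly $r$ teams. Every item is used once, and every bundle has weight $T$.

Conversely, consider a partition into $n$ bundles of weight $T$. No two anchors fit together, so each bundle has exactly one, and the dummy anchors are alone. Any $r$ main items weigh less than $(r+1)A$. So each other anchor needs at least $r+1$ main items, and by counting it gets exactly $r+1$.

Their offsets sum to a multiple of $H$ of absolute value less than $H$, hence to zero. Thus the offsets are all $0$, or they are $r,-1,\dots,-1$. In either case the bundle has a single kind. Moreover, its levels have the same sum as the pattern. Among multisets of $r+1$ integers with that sum, the pattern is the unique minimizer of the sum of squares. The total of the squared levels is the same as in the first paragraph, so every bundle follows its pattern.

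Let $\sigma$ be the kind of the top bundle. It takes all level-$0$ items of that kind. Suppose inductively that the top bundle and the bundles of depth less than $j$ take exactly the level-$j$ items of kind $\sigma+j$. Each bundle of depth $j$ contains a level-$j$ item, so it has kind $\sigma+j+1$. These bundles take $r+1$ items of level $j+1$ per node at depth $j+1$. That is the entire supply of this level and kind, which completes the induction.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lceil n/2\rceil$ agents have type $0$, and let the others have type $1$. Type $\sigma$ assigns each item a \emph{penalty} $p_\sigma$. A main item of level $j$ has penalty $1$ if its kind is $\sigma+j+1$, and penalty $0$ otherwise. The top and dummy anchors have penalty $r+1$, the anchors of internal nodes have penalty $r$, and those of leaves have penalty $0$.

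For goods, type $\sigma$ has values $(r+2)w-p_\sigma$. For chores, it has costs $(r+2)w+p_\sigma$. These are positive integers of size $O(\ell r^5)=O(d\,n^{35/d})$. Each type uses at most $3(\ell+1)+2\ell+2\le d$ distinct values.

In a $\sigma$-alternating partition, every bundle has penalty $r+1$ for type $\sigma$. By Lemma~\ref{lem:rigid}, her MMS value for goods is therefore $(r+2)T-(r+1)$, and her MMS cost for chores is $(r+2)T+(r+1)$. Penalties are nonnegative. So an acceptable bundle has weight at least $T$ for goods, and at most $T$ for chores. The total weight is $nT$. Hence all bundles of an MMS allocation have weight $T$, and the allocation is $\sigma$-alternating for some $\sigma$.

For type $1-\sigma$, the top bundle then has penalty $2r+2$, and each bundle of an internal node has penalty $2r$. Both exceed $r+1$. These $(r+1)I+1$ bundles must all go to type $\sigma$. By~\eqref{eq:range}, that type has at most $(r+1)I$ agents, a contradiction.
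\end{proof}

\section{The Loss with Few Items}

\paragraph{Intuition of the proof.}
With $n+t$ items, the task is to divide $2t$ of them among $t$ agents, whom we may choose from the whole population. This is easy if all agents build their partitions from a small common family of bundles. We use the unions of few intervals. To give a bundle an entire interval, we swap each foreign item in it with a slightly better or a slightly worse item of the bundle. The freedom to choose the direction prevents the errors from accumulating.

\subsection{Partitions into Few Intervals}

\begin{lemma}\label{lem:intervals}
Let $v$ be a nonnegative nonincreasing function on $[q]$, and let $[q]$ be partitioned into bundles of value at most $1$. Let $a,b$ be positive integers, and put $\Lambda=\log(2+q/b)$. The positions can be redistributed so that each bundle is a union of $O(a+b\Lambda)$ intervals, and its value changes by $O(\Lambda^2/(ab))$.
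\end{lemma}

\begin{proof}
Positions of value greater than $1/a$ stay where they are. Each bundle has fewer than $a$ of them. Split the other positions into at most $2b$ intervals, called \emph{segments}, each of length at most $\lceil q/b\rceil$, on each of which $v$ varies by at most $\eta=1/(ab)$. For a power of two $s$, an \emph{$s$-block} is an interval $(js,(j+1)s]$ contained in a segment.

We go through phases indexed by the powers of two $s\le\lceil q/b\rceil$, in decreasing order. Phase $s$ gives some $s$-blocks entirely to single bundles and \emph{freezes} them. A \emph{part} is the set of unfrozen positions of one bundle in one segment. It is \emph{active} if it has at least $7s$ positions. The phase consists of rounds, and ends when no part is active. Thus every part begins the phase with fewer than $14s$ positions. A round runs in all segments simultaneously, as follows.

\paragraph{Choosing blocks.}
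Call the first $2s$ and the last $2s$ positions of an active part its \emph{spares}. Apart from its first $3s$ and last $3s$ positions, the part has at least $s$ positions. Each of them lies in an $s$-block located strictly between the two groups of spares. This block is entirely unfrozen, because every frozen block is a union of $s$-blocks. Any $j$ active parts thus have at least $js$ positions in blocks that are suitable for them, so they have at least $j$ suitable blocks. By Hall's theorem, we can give the active parts distinct suitable blocks as \emph{targets}.

Select each active part independently with probability $1/8$. A selected part is \emph{served} if at most $s$ of its spares lie in targets of selected parts. Conditioned on its selection, the expected number of such spares is at most $s/2$. So each active part is served with probability at least $1/16$. In each segment, fix an outcome that serves at least $1/16$ of the active parts.

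\paragraph{Swapping.}
Consider a served part and a position $y$ in its target that belongs to another bundle. Choose spares $x_y<y<z_y$ of the part that lie outside all selected targets. There are at least $s$ such spares on each side, so all the triples $\{x_y,y,z_y\}$ can be chosen disjoint. We exchange the owner of $y$ with that of $x_y$ or that of $z_y$. This transfers
\[
v(x_y)-v(y)\ge0\qquad\text{or}\qquad v(z_y)-v(y)\le0
\]
from the served bundle to the former owner of $y$. The two amounts differ by at most $\eta$. Apply Lemma~\ref{lem:flow} to the multigraph whose vertices are the bundles and whose edges are the triples from all segments. It gives a choice of exchanges that changes the value of each bundle by at most $\eta$. Then freeze the targets of the served parts.

\paragraph{Counting rounds.}
A served part shrinks by exactly $s$ positions, and the other parts keep their sizes. So a part is served at most seven times in a phase. In a given segment, the number of services still needed in the phase is initially at most $\lceil q/b\rceil$. Each round reduces it by at least a $1/112$ fraction. There are therefore $O(\Lambda)$ rounds in each of $O(\Lambda)$ phases, and each value changes by $O(\Lambda^2\eta)$ in total. In each segment, a bundle ends with $O(\Lambda)$ frozen blocks and fewer than seven other positions.
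\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
By increasing $t$ and adding worthless items, we may assume that $t\ge\log n$ and $m=n+t$. Put $\lambda=\log(2+t/\log n)$. Fix a small constant $\kappa>0$. Loss $1$ is always achievable, trivially for goods and by the factor-$2$ guarantee of~\cite{ARSW17} for chores. So we may assume that $\lambda^5\le c\log^2n$, where $c>0$ is sufficiently small in terms of $\kappa$. In particular, $t<\sqrt n$ and $\kappa\log n\ge\lambda^2$.

\paragraph{Reduction to $2t$ items.}
An agent with MMS zero is satisfied by every bundle. Replace her item values by $1$ for goods, or by $-1$ for chores. Scale so that $|\MMS_i|=1$ for all $i$. For goods, also reduce item values so that all bundles of an MMS partition are worth exactly $1$. In this proof, we order each agent's items by decreasing absolute value. By Lemma~\ref{lem:request}, it suffices to allocate the positions.

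Each agent has an MMS partition with no empty bundle, and hence with at least $n-t$ singletons. We may take the first $n-t$ positions to be singletons. For goods, this is because a singleton has the largest possible value, $1$. For chores, moving the costliest chores into the singletons only makes the other bundles cheaper, and no single chore costs more than $1$. Thus every agent accepts each of the first $n-t$ positions on its own. She can also split the last $2t$ positions into $t$ bundles of value $1$, or of cost at most $1$.

\paragraph{A small common family.}
Apply Lemma~\ref{lem:intervals} to each agent's values or costs on these $q=2t$ positions, with
\[
a=\left\lfloor\frac{\kappa\log n}{\lambda}\right\rfloor,\qquad
b=\left\lfloor\frac{\kappa\log n}{\lambda^2}\right\rfloor.
\]
Then $\Lambda=O(\lambda\log(1/\kappa))$. Each new bundle is a union of at most $J$ intervals, where we may take $J$ to satisfy
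\[
b\le J=O\!\left(\frac{\kappa\log(1/\kappa)\log n}{\lambda}\right).
\]
For small $\kappa$ we have $J\le t$. The number of such unions is at most
\[
\sum_{j\le2J}\binom{2t+1}{j}\le\left(\frac{e(2t+1)}{2J}\right)^{2J}
=2^{O(J\Lambda)}=n^{O(\kappa\log^2(1/\kappa))}\le\sqrt n.
\]

Call a union \emph{rare} if it occurs in the new partitions of fewer than $t$ agents. At most $t\sqrt n<n$ agents have a rare bundle, so some agent's new partition has none. Assign its $t$ bundles greedily to distinct agents, each of whom has the assigned bundle in her own new partition. Give the first $n-t$ positions to the other agents, one each. The loss is $O(\Lambda^2/(ab))=O(\lambda^5/\log^2n)$.
\end{proof}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:request}]
Sort the $m$ requested positions in nondecreasing order. By feasibility, the $x$-th of them is at least $x$. At step $x$, its owner $i$ takes her most valuable remaining item. Only $x-1$ items are gone, so she obtains at least $v_i(x)$. This is at least her value for the requested position. After $m$ steps, all items are allocated.
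\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Add $E$ vectors from $\{-1,0,1\}^r$ so that the total becomes zero. Split the enlarged family into minimal nonempty subfamilies of sum zero. The Steinitz lemma~\cite{GS80} states that vectors in $\mathbb R^r$ of norm at most $k$ and sum zero can be ordered so that all partial sums have norm at most $rk$, for any norm. In a minimal subfamily, the nonempty partial sums are distinct integer points. Each subfamily thus has at most $(2rk+1)^r$ members. Delete the at most $E$ subfamilies that contain an added vector.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Start with $f=0$, and call an edge \emph{loose} if $\alpha_e<f_e<\beta_e$. While the loose edges contain a cycle, ignoring directions, push flow around it until some edge stops being loose. All net inflows remain zero, and eventually the loose edges form a forest.

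Root each tree and process its vertices from the top down. When a vertex is reached, the only incident forest edge that has been rounded is the edge to its parent. Its net inflow therefore lies in $[-\eta,\eta]$. Rounding an edge to a child can either raise or lower this inflow, in each case by at most $\eta$. Round these edges one at a time, lowering the inflow when it is positive and raising it otherwise. It stays in $[-\eta,\eta]$.
\end{proof}

\end{document}
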